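# Exact Limits of Inference for Expected Shortfall Regression with an Unrestricted Quantile Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear expected shortfall (ES) regression specifies a conditional tail mean and leaves the conditional quantile free. We determine what this model alone allows one to infer. The main theorem describes all mixtures of distributions with a common ES. A distribution with finite mean is a mixture of distributions with ES equal to $b$ if and only if $b$ lies between a new functional, the *ES floor*, and its own ES. The floor is determined by a scalar integral equation and is the upper envelope of an explicit family of convex M-functionals.

For i.i.d. data with atomless covariates and a known upper bound on the response, the smallest limit of uniformly valid confidence sets consists of the linear functions lying between the conditional floor and the conditional ES. A confidence set with finite-sample validity attains this limit. Without the upper bound, only the floor constraint remains. Against i.i.d. alternatives, the floor is also the exact detection boundary for model-free backtests that see only ES forecasts and outcomes. For responses in $[0,1]$ and bounded atomless covariates, the minimax $L^2$ error of ES regression at level $\tau$ converges to $\tau/\{2(1+\sqrt\tau)^2\}$.

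## 1 Introduction

Let $P$ be a distribution on the real line with finite mean and left-continuous quantile function $q_P$. Fix $0<\tau<1$ and put $\alpha=1-\tau$. The $\tau$-th quantile and the upper-tail expected shortfall (ES) of $P$ are

$$q(P)=q_P(\tau),\qquad v(P)=\frac1\alpha\int_\tau^1 q_P(u)\,du .$$

Given covariates $X$ that include an intercept, write $P_x$ for the law of a response $Y$ given $X=x$. The linear ES regression model is

$$v(P_x)=x^T\beta. \tag{1}$$

Methods for (1) fall into two groups. The first also models the conditional quantile, and fits the two models jointly or in sequence (Fissler and Ziegel 2016; Dimitriadis and Bayer 2019; Barendse 2020). The second treats the quantile nonparametrically. Li, Zhang and He (2026) show that $\beta$ minimizes a convex population loss without any model for the quantile. With continuous covariates, their asymptotic normality theorem requires a Lipschitz quantile function and an estimator of it that converges faster than $n^{-1/4}$. Their work raises a basic question: how much can be inferred about $\beta$ from (1) alone?

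Some loss is to be expected. A mixture of distributions with a common ES can have a larger ES, so the ES is not the minimizer of an expected loss (Weber 2006; Gneiting 2011). The same fact obstructs calibration (Noarov and Roth 2023) and backtesting without quantile forecasts (Acerbi and Székely 2017; Wang, Wang and Ziegel 2022). The ES-only backtests of Bayer and Dimitriadis (2022) use a working model for the quantile. For another non-elicitable functional, the variance, regression lower bounds are given by Frongillo et al. (2019) and Aronow and Lopatto (2026). These results do not determine which values of the ES the data can exclude. Our contributions are as follows.

1. We characterize the mixtures of distributions with a common ES, for all distributions with finite mean. The answer is a new functional $\ell$, with $q\le\ell\le v$, and an explicit construction of the extremal mixture and of its dual certificate.
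2. For i.i.d. data with atomless covariates, we find the smallest limit of uniformly valid confidence sets for $\beta$ and construct a confidence set attaining it. We also find the detection boundary of ES-only backtests against i.i.d. alternatives. For a constant forecast and a positive continuous density on $[0,1]$, we obtain the local power envelope at that boundary.
3. We measure the gap between $\ell$ and $v$. For nonnegative responses, $v\le(1+\tau)\ell$, and the factor is sharp. For responses in $[0,1]$, we obtain the limiting minimax error in closed form. For continuous, unbounded laws in the Gumbel domain, $(\ell-q)/(v-q)\to0$ as $\tau\to1$.

Several ideas come from elsewhere. Splitting a law into two-point laws appears in finite-state persuasion of risk-conscious agents (Anunrojwong, Iyer and Lingenbrink 2024). Pairing opposite extremes appears in Kolotilin, Corrao and Wolitzky (2025). Our impossibility argument follows the pattern of Bahadur and Savage (1956) and Barber (2020), and our confidence set uses betting as in Wang, Wang and Ziegel (2022). To our knowledge, the floor and the sharp statistical boundaries that it gives are new.

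Section 2 characterizes ES mixtures. Section 3 treats regression and backtesting, Section 4 measures the gap, and Section 5 concludes. All proofs are in the appendices.

## 2 An optimization-based characterization of ES mixtures

Throughout, distributions on the line have finite mean, and $Pg$ denotes $\int g\,dP$. With $Z_c(y)=c+(y-c)_+/\alpha$, Rockafellar and Uryasev (2002, Theorem 10) show that

$$v(P)=\min_c PZ_c, \tag{2}$$

and that the minimizers are exactly the $\tau$-quantiles of $P$. Hence $v$ is concave under mixing. We define the **ES floor** by

$$\ell(P)=\inf\Big\{\max_j v(Q_j):\ P=\sum_{j=1}^m \pi_jQ_j\ \text{ is a finite mixture}\Big\}. \tag{3}$$

It is the infimum of the ES bounds that can hold in every subgroup of a population with law $P$.

### 2.1 The pairing equation and its dual

For $y\ge0$ and $t>0$, put

$$\kappa(y,t)=\frac{\alpha t}{\tau t+y},\qquad \kappa(\infty,t)=0 .$$

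The law with masses proportional to $1$ at $b-t$ and $\kappa(y,t)$ at $b+y$ has ES exactly $b$. Thus one unit of mass at depth $t$ below $b$ can offset $\kappa(y,t)$ units at height $y$ above it.

Given $P$ and $b$, let $w_b=P(Y<b)$ and $r_b=P(Y>b)$. Define

$$t(w)=b-q_P(w)\quad(0<w<w_b),\qquad y(r)=q_P(1-r)-b\quad(0\le r<r_b),$$

with $y(r)=0$ for $r\ge r_b$. The value $y(0)$ may be infinite. Pair the lowest outcomes with the highest and work inward. The upper mass offset by the lowest mass $w$ then satisfies

$$R(w)=\int_0^w\kappa\{y(R(u)),t(u)\}\,du,\qquad 0\le w\le w_b. \tag{4}$$

Equation (4) has a largest solution, obtained by iterating its right side from $\alpha w/\tau$ (Appendix A.1). The symbol $R$ always denotes this solution.

Call a nondecreasing function $\phi$ on the line an **admissible score** if $\phi(0)=0$, the ratio $\phi(y)/y$ is nonincreasing in $|y|$ on each side of zero, and

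$$\kappa(y,t)\,\phi(y)+\phi(-t)\le0\qquad\text{for all }y,t>0. \tag{5}$$

Let $\mathcal S$ be the set of admissible scores and $\mathcal S_L$ the subset of bounded Lipschitz ones.

**Theorem 2.1.** *For every $P$ with finite mean and every real $b$, the following are equivalent.*

- *(i) $\ell(P)\le b$.*
- *(ii) $P$ is a mixture, not necessarily finite, of distributions with ES at most $b$.*
- *(iii) $P\phi(Y-b)\le0$ for every $\phi\in\mathcal S$.*
- *(iv) $P\phi(Y-b)\le0$ for every $\phi\in\mathcal S_L$.*
- *(v) $R(w_b)\ge r_b$.*

*Moreover, $P$ is a mixture of distributions with ES equal to $b$ if and only if*

$$\ell(P)\le b\le v(P).$$

Part (v) reduces an optimization over all mixtures to a scalar equation and a bisection in $b$. Part (iii) gives a complete family of moment inequalities implied by an upper bound on the ES. None of them involves the quantile.

Every score is the derivative of a convex loss. The corresponding M-functional is $T_\phi(P)=\inf\{b:P\phi(Y-b)\le0\}$.

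**Corollary 1.** *We have $\ell=\sup_{\phi\in\mathcal S}T_\phi$. The floor is the greatest functional $T\le v$ that satisfies $T(\sum_j\pi_jQ_j)\le\max_jT(Q_j)$ for all finite mixtures.*

Every functional of the form $\inf\{b:Pg(Y,b)\le0\}$, with $g$ nonincreasing in $b$, has this mixture property. The floor is therefore the closest that convex M-estimation can come to the ES from below.

**Proposition 1.** *The floor is translation equivariant and monotone in the stochastic order. It satisfies $q\le\ell\le v$, and both inequalities are strict for every atomless $P$.*

### 2.2 An example

Let $P$ be uniform on $[0,1]$. At $b=1/(1+\alpha)$, the function $\alpha w$ solves (4) and reaches $r_b$ at $w_b$. In the other direction, consider

$$\phi(y)=\alpha^{-1-\alpha}y_+^{\alpha}-(-y)_+^{\alpha}.$$

For this function, (5) is the inequality $t^\tau(y/\alpha)^\alpha\le\tau t+y$ between geometric and arithmetic means. Also $P\phi(Y-b)>0$ whenever $b<1/(1+\alpha)$. Hence

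$$q=1-\alpha,\qquad \ell=\frac1{1+\alpha},\qquad v=1-\frac\alpha2 .$$

Here the optimal loss is an asymmetric power loss with exponent $2-\tau$.

## 3 Inference without restrictions on the quantile

Fix a known $B\in(-\infty,\infty]$. Let $\mathcal M_B$ be the set of laws $\mathsf P$ of $(X,Y)$ that satisfy (1) and the following conditions.

**Condition X.** The covariate $X\in\mathbb R^{p+1}$ is bounded, includes an intercept, and has $E(XX^T)$ positive definite.

**Condition Y.** Almost every $P_x$ is atomless with finite mean, and $Y\le B$.

The case $B=\infty$ imposes no bound. In the birth-weight application of Li, Zhang and He (2026), the response is a negated weight, so $B=0$ is available. Define

$$\Theta_B(\mathsf P)=\begin{cases}\{\theta:\ \ell(P_X)\le X^T\theta\le v(P_X)\ \text{a.s.}\},&B<\infty,\\[2pt] \{\theta:\ \ell(P_X)\le X^T\theta\ \text{a.s.}\},&B=\infty.\end{cases}$$

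This is a closed convex set containing $\beta$.

### 3.1 The limit of valid inference

**Theorem 3.1.** *Let $C_n$ be a confidence set, based on $n$ i.i.d. observations, that covers $\beta$ with probability at least $1-\gamma$ under every law in $\mathcal M_B$. Let $\mathsf P\in\mathcal M_B$, and let $\theta\in\Theta_B(\mathsf P)$ satisfy $X^T\theta>\ell(P_X)$ a.s. Then*

$$\mathsf P(\theta\in C_n)\ge1-\gamma-\binom n2\mathsf P(X_1=X_2).$$

*This holds even if the law of $X$ is known.*

By Proposition 1, moving any point of $\Theta_B(\mathsf P)$ slightly toward $\beta$ makes the floor inequality strict. With atomless covariates, every valid procedure therefore covers each point of a dense subset of $\Theta_B(\mathsf P)$ at its nominal level. This happens at every sample size and at every law in the model, including the smooth ones.

For example, suppose that $B<\infty$ and $Y=X^T\beta+\varepsilon$, with $\varepsilon$ independent of covariates that are uniform on $[0,1]^p$. Then each slope ranges over $\beta_j\pm\{v(\varepsilon)-\ell(\varepsilon)\}$ in $\Theta_B(\mathsf P)$. The theorem also applies to discrete designs. With $25$ independent fair binary covariates and $n=1000$, its last term is below $0.015$.

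### 3.2 A confidence set that attains the limit

Choose a countable $\mathcal S_0\subset\mathcal S_L$ such that every member of $\mathcal S_L$ is a bounded pointwise limit of members of $\mathcal S_0$. Such a set exists by the Arzelà–Ascoli theorem. Enumerate as $g_1,g_2,\ldots$ the functions

$$g(x,y,b)=\lambda\,\mathbf 1_A(x)\,\phi(y-b), \tag{6}$$

where $A$ is a bounded half-open box with rational corners, $\phi\in\mathcal S_0$, and $\lambda>0$ is rational with $\lambda\sup|\phi|\le1/2$. If $B<\infty$, also include

$$g(x,y,b)=\lambda\,\mathbf 1_A(x)\,\frac{b-Z_c(y)}{1+|b|+|c|+|B-c|/\alpha} \tag{7}$$

for rational $c$ and rational $\lambda\in(0,1/2]$. Set

$$W_n(\theta)=\sum_{j\ge1}2^{-j}\prod_{i=1}^n\{1+g_j(X_i,Y_i,X_i^T\theta)\},\qquad C_n^*=\{\theta:W_n(\theta)<1/\gamma\}.$$

**Theorem 3.2.** *Suppose $Y_i\le B$ for all $i$.*

- *(i) If the law of $Y_i$ given $X_i$ and the past has finite mean and ES $X_i^T\beta$ for every $i$, then $\Pr(\beta\in C_n^*\text{ for all }n)\ge1-\gamma$.*
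- *(ii) If the data are i.i.d. with law $\mathsf P\in\mathcal M_B$, then almost surely every compact set disjoint from $\Theta_B(\mathsf P)$ is eventually disjoint from $C_n^*$.*

Validity requires no smoothness, independence or higher moments. For atomless covariates, Theorems 3.1 and 3.2 together show that $\Theta_B(\mathsf P)$ is exactly what uniformly valid inference can learn from (1).

### 3.3 Backtesting with ES forecasts alone

Let $V_i$ be a forecast of the ES of $Y_i$. A *level-$\gamma$ backtest* is a sequential rule, based on the pairs $(V_i,Y_i)$, that rejects with probability at most $\gamma$ whenever the ES of each $Y_i$, given $V_i$ and the past, is at most $V_i$.

**Corollary 2.** *Let the pairs $(V_i,Y_i)$ be i.i.d., and let the law $P_V$ of $Y$ given $V$ have finite mean a.s.*

- *(i) On an extended probability space there is a variable $U$ such that $V$ is the ES of $Y$ given $(V,U)$ if and only if $\ell(P_V)\le V\le v(P_V)$ a.s.*
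- *(ii) If $V\ge\ell(P_V)$ a.s., every level-$\gamma$ backtest rejects with probability at most $\gamma$.*
- *(iii) A single level-$\gamma$ backtest rejects with probability one whenever $\Pr\{V<\ell(P_V)\}>0$.*

A forecaster can thus lower the reported ES to the floor without detection, and no further.

We next find the best power near this boundary for a constant forecast. Let $P$ have a continuous, strictly positive density $f$ on $[0,1]$, and write $\ell=\ell(P)$. At $b=\ell$, the relation $m(t(w))=y(R(w))$ defines an increasing bijection $m:(0,\ell)\to(0,1-\ell)$, as shown in Appendix B.4. For $0<t<\ell$, put

$$\phi^*(-t)=-\exp\Big[-\int_t^\ell\frac{m(u)\,du}{u\{\tau u+m(u)\}}\Big],\qquad \phi^*(m(t))=\frac{-\phi^*(-t)}{\kappa(m(t),t)}, \tag{8}$$

with $\phi^*(0)=0$. Let

$$D=\int_{(-\ell,1-\ell)}f(\ell+y)\,d\phi^*(y),\qquad \sigma^2=\frac{P\{\phi^*(Y-\ell)^2\}}{D^2}.$$

Let $H(b)$ be the hypothesis that $Y_1,\ldots,Y_n$ are independent, lie in $[0,1]$, and each have ES at most $b$. To test it, fix $\eta\in(0,1)$. Let $\hat\phi$ maximize $\sum_{i\le\eta n}\phi(Y_i-b)$ over the convex set $\mathcal S_1=\{\phi\in\mathcal S:\phi(-1)=-1\}$. Reject when

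$$\sum_{i>\eta n}\hat\phi(Y_i-b)>z_\gamma\Big\{\sum_{i>\eta n}\hat\phi(Y_i-b)^2+n^{3/4}\Big\}^{1/2}, \tag{9}$$

where $z_\gamma=\Phi^{-1}(1-\gamma)$ and $\Phi$ is the standard normal distribution function.

**Theorem 3.3.** *Let $P$ be as above, $0<\gamma<1/2$, $h>0$ and $b_n=\ell-h/\sqrt n$.*

- *(i) Tests with asymptotic level $\gamma$ uniformly over $H(b_n)$ have limiting power at most $\Phi(h/\sigma-z_\gamma)$ under i.i.d. sampling from $P$.*
- *(ii) The test (9) has asymptotic level $\gamma$ uniformly over $H(b_n)$. Its limiting power is at least $\Phi(\sqrt{1-\eta}\,h/\sigma-z_\gamma)$.*

Since $\eta$ is arbitrary, the envelope in (i) can be approached without knowing $P$.

## 4 The gap between the floor and the ES

### 4.1 Sharp bounds and the minimax error

**Theorem 4.1.** *If $P$ is supported on $[0,\infty)$, then $v\le(1+\tau)\ell$, and the factor is best possible. If $P$ is supported on $[0,1]$, then*

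$$v-\ell\le\frac{\tau\,\ell(1-\ell)}{1-\alpha\ell}\le\Delta_\tau:=\frac{\tau}{(1+\sqrt\tau)^2}.$$

*The first inequality is attained for every value of $\ell\in[0,1]$, and the second at $\ell=1/(1+\sqrt\tau)$.*

**Theorem 4.2.** *Fix an atomless covariate law $\mu$ satisfying Condition X. Let $\mathcal M(\mu)$ consist of the laws in $\mathcal M_1$ with $X\sim\mu$ and $Y\in[0,1]$. Then*

$$\inf_{\hat\beta}\ \sup_{\mathsf P\in\mathcal M(\mu)}E\big\|x^T(\hat\beta-\beta)\big\|_{L^2(\mu)}$$

*is at least $\Delta_\tau/2$ for every sample size $n$, and converges to $\Delta_\tau/2$ as $n\to\infty$.*

The limit is attained by binning the covariates, subtracting $\Delta_\tau/2$ from the sample ES in each bin, and projecting onto the linear functions. For $\tau$ near one, the irreducible error is about one eighth of the range of the response.

### 4.2 High quantile levels

**Theorem 4.3.** *For any $P$ with finite mean, $\ell(P)\le b$ if, for some $t>0$,*

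$$\tau P(Y>b)+t^{-1}P(Y-b)_+\le\alpha P(Y\le b-t). \tag{10}$$

*Suppose further that $P$ is atomless and unbounded above, and let $\tau\to1$.*

- *(i) Put $e(u)=E(Y-u\mid Y>u)$. If $P\{Y>u+ze(u)\}/P(Y>u)\to e^{-z}$ for every real $z$ as $u\to\infty$, then $(\ell-q)/(v-q)\to0$.*
- *(ii) If $P(Y>u)$ is regularly varying with index $-1/\xi$, where $0<\xi<1$, then $\ell/q\to(1-\xi)^{-\xi}$, whereas $v/q\to(1-\xi)^{-1}$.*

The condition in (i) describes the Gumbel domain, which includes the normal, exponential and lognormal laws. For these laws at high levels, a model-free ES-only backtest detects little more than forecasts that fall below the quantile. For the standard normal at $\tau=0.975$, inequality (10) with $t=1$ already gives $\ell\le2.14$, while $q\approx1.96$ and $v\approx2.34$.

## 5 Conclusions and discussions

The linear ES model identifies its coefficient. With atomless covariates, however, it supports uniformly valid inference only down to the conditional ES floor. Any narrower uniformly valid conclusion rests on an additional assumption, such as a quantile model or a quantitative smoothness bound.

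These findings are consistent with the pointwise theory of Li, Zhang and He (2026). The least favorable laws in Theorem 3.1 can be as smooth in the response as the true law, but they vary rapidly in the covariates.

Some questions remain. We give no convergence rate for $C_n^*$. Truncating the sum that defines it preserves validity, but a good finite choice of scores needs numerical study. The local power envelope is established only without covariates.

## Appendix A Proof of the results in Section 2

### A.1 Preliminary results

**Lemma A.1.** *If $v(Q)\le b$ and $\phi\in\mathcal S$, then $Q\phi(Y-b)\le0$.*

*Proof.* Take $b=0$. Scores grow at most linearly, so the integral exists. If $q(Q)=0$, then (2) forces $Y\le0$ and the claim follows.

Otherwise $q(Q)=-t<0$. Put $\lambda=-\phi(-t)/t\ge0$. We claim that $\phi\le\lambda Z_{-t}$.

- For $y>0$ this is (5), because $Z_{-t}(y)=t/\kappa(y,t)$.
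- For $-t<y\le0$, the ratio condition gives $\phi(y)\le\lambda y\le\lambda Z_{-t}(y)$.
- For $y\le-t$, monotonicity gives $\phi(y)\le-\lambda t=\lambda Z_{-t}(y)$.

Thus $Q\phi\le\lambda v(Q)\le0$. ∎

We next construct $R$. For $\eta\ge0$, add $\eta$ to the right side of (4). The integrand lies in $[0,\alpha/\tau]$, and it is nondecreasing and right-continuous in $R(u)$. The iterates started from $\eta+\alpha w/\tau$ therefore decrease and dominate every solution. By dominated convergence, their limit $R_\eta$ is a solution, and hence the largest one.

The functions $R_\eta$ are nondecreasing in $\eta$. Their limit as $\eta\downarrow0$ solves (4), so it equals $R=R_0$. Each $R_\eta$ is nondecreasing and Lipschitz in $w$, which justifies the substitution $r=R_\eta(w)$ below.

### A.2 Proof of Theorem 2.1

Lemma A.1 gives (ii)⇒(iii), and (iii)⇒(iv) is immediate. Under (i), the lemma gives $P\phi(Y-b')\le0$ for every $b'>b$. Letting $b'\downarrow b$ gives (iv). It remains to prove three implications and the final assertion.

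**Step 1: (iv)⇒(v).** Suppose $R(w_b)<r_b$. Choose $\eta>0$ with $R_\eta(w_b)<r_b$. The function $\tilde y(w)=y(R_\eta(w))$ is nonincreasing, with values between $y_-=y(R_\eta(w_b))>0$ and $y_+=y(\eta)<\infty$. For $u>0$, put

$$m(u)=\sup\big(\{y_-\}\cup\{\tilde y(w):t(w)\le u\}\big).$$

Since $t(w)$ is also nonincreasing, $m(u)\le\tilde y(w)$ for $u<t(w)$, and $m(u)\ge\tilde y(w)$ for $u\ge t(w)$. For $t>0$ and $y\ge0$, define

$$\psi(t)=\exp\int_1^t\frac{m(u)\,du}{u\{\tau u+m(u)\}},\qquad \phi(-t)=-\psi(t),\qquad \phi(y)=\inf_{u>0}\frac{\psi(u)}{\kappa(y,u)}.$$

The function $\psi$ is increasing, and it is bounded because $m\le y_+$. The ratio

$$\frac{\psi(t)}t=\exp\Big\{-\int_1^t\frac{\tau\,du}{\tau u+m(u)}\Big\}$$

is decreasing, and it is bounded because $m\ge y_-$. Hence $\psi$ is Lipschitz.

On $[0,\infty)$, $\phi$ is an infimum of increasing affine functions, so it is concave and nondecreasing. Using $\psi(u)\ge\min(1,u)$ and the limits $u\to0$ and $u\to\infty$, we get

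$$\min(\tau,y)\le\alpha\phi(y)\le\min\Big\{\tau\sup_u\psi(u),\ y\sup_u\frac{\psi(u)}u\Big\}.$$

Inequality (5) holds by construction. Thus $\phi\in\mathcal S_L$, and $\phi(y)>0$ for $y>0$.

For almost every $u$,

$$\frac{\partial}{\partial u}\log\frac{\psi(u)}{\kappa(y,u)}=\frac{\tau}{\tau u+y}-\frac{\tau}{\tau u+m(u)},$$

which has the sign of $m(u)-y$. For $y=\tilde y(w)$, the infimum defining $\phi(y)$ is therefore attained at $u=t(w)$. This gives $\psi(t(w))=\phi(\tilde y(w))R_\eta'(w)$ a.e., and

$$\int_0^{w_b}\psi(t(w))\,dw=\int_\eta^{R_\eta(w_b)}\phi(y(r))\,dr<\int_0^{r_b}\phi(y(r))\,dr .$$

Thus $P\phi(Y-b)>0$, so (iv) fails.

**Step 2: (v)⇒(ii).** If $r_b=0$, both (i) and (ii) are trivial. Otherwise let $w_1\le w_b$ be the first point with $R(w_1)=r_b$. Substituting $r=R(w)$ gives

$$P=\int_0^{w_1}\big\{\delta_{b-t(w)}+R'(w)\,\delta_{b+y(R(w))}\big\}\,dw+P_{\rm rest}, \tag{A.1}$$

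where $P_{\rm rest}$ is a nonnegative measure on $(-\infty,b]$. By (4), almost every measure in braces has ES $b$ after normalization. The exception is $y(R(w))=\infty$, where the measure is a point mass below $b$. This proves (ii).

**Step 3: (v)⇒(i).** Fix $\epsilon>0$ and choose $w_0<w_1$ with $R(w_0)$ positive and small. On $[w_0,w_1)$, both $t$ and $y\circ R$ are bounded. Partition this interval into finitely many sets on each of which $t\in[t_0,t_0+\epsilon]$ and $y\circ R\in[y_0,y_0+\epsilon]$, for some $t_0,y_0\ge0$.

Pool the measures in (A.1) over one such set and normalize. The resulting law has probability at most $\alpha(t_0+\epsilon)/(t_0+\epsilon+y_0)$ above $b$. By (2) with $c=b-t_0$, its ES is at most $b+\epsilon$. All remaining mass in $(-\infty,b]$ forms one more component. Thus

$$P=\sum_j\pi_jQ_j+\nu,\qquad v(Q_j)\le b+\epsilon,$$

where the sum is finite and $\nu$ is the top mass $R(w_0)$ of $P$.

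It remains to absorb $\nu$. Choose $T$ with $P(Y<-T)\le\tau/4$. The components with $q(Q_j)<-T$ have total weight at most $1/4$. If $R(w_0)\le1/4$, the others have total weight $M\ge1/2$. Add $\pi_j\nu/M$ to each of the latter and renormalize. By (2) with $c=q(Q_j)$, each new ES is at most

$$b+\epsilon+\frac2\alpha\int(y+T)_+\,d\nu(y).$$

Letting $R(w_0)\downarrow0$ and then $\epsilon\downarrow0$ proves (i).

**Step 4: components with ES equal to $b$.** Necessity follows from (ii)⇒(i) and concavity. Sufficiency is trivial if $b=v(P)$.

Suppose $\ell(P)\le b<v(P)$, and write $P=\int Q_\omega\,\pi(d\omega)$ with $v(Q_\omega)\le b$. The ES is continuous along segments, since it is Lipschitz in the 1-Wasserstein distance. Let $s_\omega\in[0,1)$ be the least $s$ for which $(1-s)Q_\omega+sP$ has ES $b$, and call that law $Q'_\omega$. Concavity gives

$$\frac1{1-s_\omega}\le\frac{v(P)-v(Q_\omega)}{v(P)-b}.$$

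The right side is $\pi$-integrable because $v(Q_\omega)$ is at least the mean of $Q_\omega$. Finally,

$$\int\frac{Q'_\omega}{1-s_\omega}\,\pi(d\omega)=P\int\frac{\pi(d\omega)}{1-s_\omega},$$

so $P$ is a mixture of the $Q'_\omega$. ∎

### A.3 Proof of Corollary 1 and Proposition 1

Part (iii) at $b=\ell(P)$ gives $T_\phi\le\ell$. If $b<\ell(P)$, some score has $P\phi(Y-b)>0$, and then $T_\phi(P)\ge b$. Hence $\ell=\sup_\phi T_\phi$. Part (iii) also gives the mixture property, monotonicity and equivariance of $\ell$. Maximality and $\ell\le v$ follow from (3).

A law with ES at most $b$ has mass at least $\tau$ in $(-\infty,b]$. So does any mixture of such laws, which gives $q\le\ell$.

Now let $P$ be atomless. At $b=q$, we have $w_b=\tau$ and $r_b=\alpha$. The integrand in (4) is strictly below $\alpha/\tau$ as long as $R<\alpha$. Hence $R(\tau)<\alpha$ and $\ell>q$.

The functions $1$, $Z_q$ and $\mathbf 1\{y\le q\}$ are linearly independent in $L^1(P)$. There is therefore a $g$ with $|g|\le1$, $Pg=P(gZ_q)=0$ and $P(g\mathbf 1\{Y\le q\})\ne0$. The laws $Q_\pm=(1\pm g)P$ average to $P$ and satisfy $Q_\pm Z_q=v(P)$. The point $q$ is a $\tau$-quantile of neither. By (2), $v(Q_\pm)<v(P)$, so $\ell<v$. ∎

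## Appendix B Proof of the results in Section 3

### B.1 Proof of Theorem 3.1

**Step 1: a measurable splitting.** Consider finite vectors $h=(h_1,\ldots,h_m)$ of smooth positive functions that sum to one and are constant outside a compact set. Let $\mathcal H$ be a countable family of these that is uniformly dense for each $m$.

Suppose $\ell(P)<b$, and take a finite mixture in (3) with all $v(Q_j)<b$. By Lusin's theorem and smoothing, the vector $(\pi_j\,dQ_j/dP)_j$ can be approximated in $L^1\{(1+|y|)P\}$ by members of $\mathcal H$. Wasserstein continuity of the ES then gives an $h\in\mathcal H$ with $v(h_jP/Ph_j)<b$ for all $j$. The infimum in (3) can thus be taken over $\mathcal H$. In particular, $x\mapsto\ell(P_x)$ is measurable.

We now define a kernel $Q(x,u)$, for $u\in[0,1]$, in three cases.

- If $\ell(P_x)<x^T\theta<v(P_x)$, take the first such $h$ for $(P_x,x^T\theta)$ and apply Step 4 of Appendix A.2. Let $u$ select a component according to the resulting weights.
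- If $x^T\theta=v(P_x)$, put $Q(x,u)=P_x$.
- If $x^T\theta>v(P_x)$, which requires $B=\infty$, put $Q(x,u)=(1-\eta)P_x+\eta N(a_x,1)$ for a small $\eta>0$. By continuity and (2), $a_x$ can be chosen measurably so that the ES is $x^T\theta$.

Every $Q(x,u)$ has ES $x^T\theta$ and satisfies Condition Y. In the first two cases it has a smooth, positive, bounded density relative to $P_x$. In all cases $\int_0^1Q(x,u)\,du$ is within total variation distance $\eta$ of $P_x$.

**Step 2: encoding the splitting in the covariates.** Partition the covariate space into dyadic cubes, and let $A(x)$ be the cube containing $x$. Draw an independent uniform $U_A$ for each cube. Let $\mathsf P_U$ have the covariate law of $\mathsf P$ and conditional law $Q(x,U_{A(x)})$. For every $U$, this law belongs to $\mathcal M_B$ and has coefficient $\theta$.

Average over $U$ and condition on covariates that lie in distinct cubes. The responses are then independent with laws $\int Q(X_i,u)\,du$. Hence

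$$d_{TV}\big(E_U\mathsf P_U^{\,n},\ \mathsf P^n\big)\le n\eta+\binom n2\mathsf P\{A(X_1)=A(X_2)\}. \tag{B.1}$$

The first law gives $\{\theta\in C_n\}$ probability at least $1-\gamma$. Let $\eta$ and the side of the cubes tend to zero. ∎

### B.2 Proof of Theorem 3.2

At $\theta=\beta$, every function in (6) has nonpositive conditional mean by Lemma A.1. The same holds for (7) by (2). Since $|g_j|\le1/2$, the process $W_n(\beta)$ is a nonnegative supermartingale starting at one. Ville's inequality gives (i).

For (ii), let $\theta\notin\Theta_B(\mathsf P)$. Suppose first that $X^T\theta<\ell(P_X)$ with positive probability. By Theorem 2.1 and countability, some $\phi\in\mathcal S_0$ has $E\{\phi(Y-X^T\theta)\mid X\}>0$ with positive probability. Otherwise $B<\infty$ and $X^T\theta>v(P_X)$ with positive probability. The same conclusion then holds for the fraction in (7), for some rational $c$.

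A finite signed measure that is nonpositive on all half-open rational boxes is nonpositive. Hence some box gives a function $g$ in the list with positive mean. Reducing $\lambda$ and using $\log(1+g)\ge g-g^2$, we obtain

$$E\log\{1+g(X,Y,X^T\theta)\}>0 .$$

This logarithm is Lipschitz in $\theta$, uniformly in the observation. By the strong law, $W_n\to\infty$ a.s., uniformly on a neighborhood of $\theta$. Countably many such neighborhoods cover the complement of $\Theta_B(\mathsf P)$, and finitely many cover any compact subset of it. ∎

### B.3 Proof of Corollary 2

The function $R$ is a limit of measurable iterates. The mixtures in Steps 2 and 4 of Appendix A.2 are therefore measurable in $(P,b)$, and their components can be selected by a uniform variable. Applying Theorem 2.1 conditionally on $V$ gives (i).

In (ii), we obtain a kernel $Q(V,u)$ with ES at most $V$ and average $P_V$. For each fixed sequence $(u_i)$, independent pairs with $Y_i\mid V_i\sim Q(V_i,u_i)$ satisfy the null hypothesis. Averaging over i.i.d. uniform $u_i$ gives the law of the data, so the rejection probability is at most $\gamma$.

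For (iii), use the functions (6) with both $x$ and $b$ replaced by $V_i$, and reject when $W_n\ge1/\gamma$. The argument of Appendix B.2 gives the level and the power. ∎

### B.4 Proof of Theorem 3.3

Members of $\mathcal S_1$ are bounded by $2/\alpha$ on $[-1,1]$. They are uniformly bounded and uniformly Lipschitz on each compact set not containing zero. Thus $\mathcal S_1$ is compact and metrizable under pointwise convergence, and $\hat\phi$ can be chosen measurably. Every nonzero score is a positive multiple of a member of $\mathcal S_1$.

Put $G(\phi,b)=P\phi(Y-b)$, and let $F$ be the distribution function of $P$. Then

$$G(\phi,b)-G(\phi,\ell)=\int\{F(\ell+y)-F(b+y)\}\,d\phi(y), \tag{B.2}$$

and $G$ is jointly continuous. Theorem 2.1, applied at $\ell$ and as $b\uparrow\ell$, gives $\max_{\mathcal S_1}G(\phi,\ell)=0$.

**Step 1: the maximizers.** Let $\phi$ be a maximizer and put $\psi(t)=-\phi(-t)>0$. Integrating $\phi(\cdot-\ell)$ against (A.1) gives

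$$0=\int_0^{w_1}\{R'(w)\phi(y(R(w)))-\psi(t(w))\}\,dw-\int_{w_1}^{w_\ell}\psi(t(w))\,dw .$$

The first integrand is nonpositive by (5). Hence $w_1=w_\ell$, and the first integrand vanishes a.e. Since $y$ is bounded, $R$ is strictly increasing, so $m$ is a continuous increasing bijection as claimed.

For almost every $t\in(0,\ell)$, the locally Lipschitz function $u\mapsto\psi(u)/\kappa(m(t),u)$ is minimized at $u=t$. Differentiating gives

$$\frac{\psi'(t)}{\psi(t)}=\frac{m(t)}{t\{\tau t+m(t)\}}\quad\text{a.e.}$$

Thus $\phi=\lambda\phi^*$ on $(-\ell,1-\ell)$, where $\lambda=\psi(\ell)\in[\ell,1]$. In particular, $\phi^*$ is bounded and nondecreasing, $P\phi^*(Y-\ell)=0$, and $0<D<\infty$.

Suppose $\phi_n\in\mathcal S_1$ converges to such a maximizer. Then $d\phi_n\to d\phi$ weakly on $[-1,1]$, and the limit has no atom at $-\ell$ or $1-\ell$. The difference quotients of $F$ in (B.2) are bounded and converge locally uniformly away from those two points. Therefore

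$$\sqrt n\,\{G(\phi_n,b_n)-G(\phi_n,\ell)\}\to\lambda Dh. \tag{B.3}$$

**Step 2: the power bound.** Fix $h'>h$ and define

$$\frac{dP_n}{dP}(y)=1-\frac{h'\phi^*(y-\ell)}{\sqrt n\,D\sigma^2}.$$

We claim that $\ell(P_n)\le b_n$ eventually. Otherwise, along a subsequence, there are $\phi_n\in\mathcal S_1$ with $P_n\phi_n(Y-b_n)>0$. A further subsequence converges to a maximizer. Using $G(\phi_n,\ell)\le0$ and (B.3), we find

$$0\le\limsup\sqrt n\,P_n\phi_n(Y-b_n)\le\lambda D(h-h')<0,$$

a contradiction.

By Theorem 2.1, $P_n^{\,n}$ is a mixture of laws in $H(b_n)$. The tests therefore have asymptotic level $\gamma$ under $P_n^{\,n}$. The log likelihood ratio of $P^n$ to $P_n^{\,n}$ is asymptotically normal with variance $(h'/\sigma)^2$, and with mean $\pm(h'/\sigma)^2/2$ under the two laws. The Neyman–Pearson lemma bounds the limiting power by $\Phi(h'/\sigma-z_\gamma)$. Let $h'\downarrow h$.

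**Step 3: the level of (9).** Condition on the first subsample. Under $H(b_n)$, the summands $\xi_i=\hat\phi(Y_i-b_n)$ are independent and uniformly bounded, with nonpositive means. Let $s_n^2$ be the sum of their variances.

If $s_n^2\le n^{1/2}$, Chebyshev's inequality bounds the rejection probability by $z_\gamma^{-2}n^{-1/4}$. Otherwise the Berry–Esseen error for $\sum\xi_i$ is $O(n^{-1/4})$, and $\sum\xi_i^2+n^{3/4}\ge s_n^2$ with probability $1-O(n^{-1/2})$. In both cases the rejection probability is at most $\gamma+o(1)$, uniformly.

**Step 4: the power of (9).** Uniformly bounded monotone functions form a Donsker class (van der Vaart and Wellner 1996, Theorem 2.7.5 and Section 2.5.2). Uniform convergence and compactness imply that $\hat\phi$ is within $o_P(1)$, in $L^2[-1,1]$, of a random maximizer $\tilde\phi$. Let $\tilde\lambda$ be its multiplier from Step 1.

Empirical optimality of $\hat\phi$ and asymptotic equicontinuity give

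$$G(\hat\phi,b_n)\ge G(\tilde\phi,b_n)-o_P(n^{-1/2})=\tilde\lambda Dh\,n^{-1/2}+o_P(n^{-1/2}).$$

The equality uses (B.3), which holds uniformly over the compact set of maximizers. The conditional variance and the empirical second moment of the $\xi_i$ both equal $\tilde\lambda^2D^2\sigma^2+o_P(1)$. The conditional central limit theorem for the remaining observations gives the stated power. ∎

## Appendix C Proof of the results in Section 4

### C.1 Proof of Theorem 4.1

Put $b=\ell(P)$. By Theorem 2.1, $P$ is a mixture of laws $Q$ with $v(Q)\le b$. For such a law, write $q=q(Q)\le b$, so that $Q(Y-q)_+\le\alpha(b-q)$. For every $c\le q$,

$$Q(Y-c)_+\le q-c+\alpha(b-q)\le b-c .$$

Suppose the support is in $[0,1]$. Choose $c=\tau b/(1-\alpha b)$, so that $b-c=\alpha b(1-c)$. If $q<c$, then

$$Q(Y-c)_+\le\frac{1-c}{1-q}\,\alpha(b-q)\le\alpha b(1-c)=b-c .$$

Thus $P(Y-c)_+\le b-c$, and (2) gives $v(P)\le b+c(1-b)$. This is the first inequality.

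If the support is in $[0,\infty)$, choose $c=\tau b$ instead. For $q<c$, we have $Q(Y-c)_+\le\alpha b=b-c$. Hence $v(P)\le(1+\tau)b$.

For sharpness, take

$$P=\lambda\delta_b+(1-\lambda)\,\mathrm{Bernoulli}(\alpha b),\qquad \lambda=\frac{\alpha(1-b)}{1-\alpha b}.$$

Both components have ES $b$, and direct calculation gives $v(P)=b+\tau b(1-b)/(1-\alpha b)$. This expression equals $1-(1-b)^2/(1-\alpha b)$, which is strictly increasing in $b$. The inequality just proved therefore forces $\ell(P)=b$.

The ratio $v/\ell$ tends to $1+\tau$ as $b\downarrow0$. The difference $v-\ell$ is largest where $1-2b+\alpha b^2=0$, that is, at $b=1/(1+\sqrt\tau)$. Its value there is $\Delta_\tau$. ∎

### C.2 Proof of Theorem 4.2

For the lower bound, let $Y_0$ attain the gap $\Delta_\tau$. Let $P$ be the law of $(1-\epsilon)Y_0+\epsilon U$, with $U$ an independent uniform variable. It is atomless, and its gap is at least $\Delta_\tau-2\epsilon$ by monotonicity and equivariance.

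Let $Y\sim P$ be independent of $X$, so the ES regression function is the constant $v(P)$. Apply Appendix B.1 to the constant function $\ell(P)+\epsilon$. The laws $\mathsf P_U$ lie in $\mathcal M(\mu)$, and (B.1) can be made arbitrarily small. The two regression functions differ by at least $\delta=\Delta_\tau-3\epsilon$. For any estimator, the two losses, each truncated at $\delta$, sum to at least $\delta$. The minimax risk is therefore at least $\delta/2$. Let $\epsilon\downarrow0$.

For the upper bound, Condition X and $0\le X^T\beta\le1$ give $\|\beta\|\le K$, with $K$ depending only on $\mu$. Partition the support into finitely many bins of diameter at most $\epsilon$, and discard bins of probability zero. Let $P_A$ be the response law in bin $A$. For $x\in A$, concavity and Theorems 2.1 and 4.1 give

$$x^T\beta-K\epsilon\le v(P_A)\le x^T\beta+K\epsilon+\Delta_\tau .$$

On $[0,1]$, the error of the sample ES is at most $1/\alpha$ times the Kolmogorov distance. Its expectation therefore tends to zero uniformly over the model, with any value in $[0,1]$ assigned to an empty bin.

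The binwise sample ES minus $\Delta_\tau/2$ thus has $L^2(\mu)$ risk at most $\Delta_\tau/2+K\epsilon+o(1)$. Projection onto the linear functions cannot increase the error. Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

### C.3 Proof of Theorem 4.3

For $\phi\in\mathcal S$, inequality (5) and monotonicity give

$$P\phi(Y-b)\le|\phi(-t)|\Big[\frac{\tau P(Y>b)+t^{-1}P(Y-b)_+}{\alpha}-P(Y\le b-t)\Big].$$

Hence (10) implies part (iii) of Theorem 2.1.

**Part (i).** Here $v-q=e(q)$. Fix $z>0$ and choose $K>0$ with $e^{-z}+1/K<1$. Put $b=q+ze(q)$ and $t=Ke(q)$. Since $P(Y-b)_+\le\alpha e(q)$, the left side of (10) is at most $\alpha\{e^{-z}+1/K+o(1)\}$. The right side is $\alpha\{1-O(\alpha)\}$. Thus $q\le\ell\le q+z(v-q)$ eventually, for every $z>0$.

**Part (ii).** Put $b=kq$ for a fixed $k>0$. Regular variation and Karamata's theorem give

$$\frac{P(Y>b)}\alpha\to k^{-1/\xi},\qquad \frac{P(Y-b)_+}{b\,P(Y>b)}\to\frac\xi{1-\xi},\qquad \frac{q_P(1-\alpha u)}q\to u^{-\xi}.$$

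In particular, $v/q\to1/(1-\xi)$. If $k>(1-\xi)^{-\xi}$, then (10) holds eventually with $t=(1-\epsilon)b$ and $\epsilon$ small. Hence $\limsup\ell/q\le(1-\xi)^{-\xi}$.

Conversely, suppose $\ell\le b=kq$ along a sequence of levels. Fix $\epsilon>0$ and put $w_0=P(Y<-\epsilon b)$, which tends to zero. We have $R(w_0)\le\alpha w_0/\tau$, and $t(w)\le(1+\epsilon)b$ for $w>w_0$. Since $\kappa$ is nondecreasing in $t$ and $R(w_b)\ge r_b$, equation (4) yields

$$1\ge\int_{R(w_0)}^{r_b}\frac{dr}{\kappa\{y(r),(1+\epsilon)b\}}\ge\int_{w_0/\tau}^{r_b/\alpha}\Big\{\tau+\frac{y(\alpha u)}{(1+\epsilon)b}\Big\}\,du .$$

Fatou's lemma gives

$$1\ge k^{-1/\xi}\Big\{1+\frac{\xi}{(1-\xi)(1+\epsilon)}\Big\}.$$

Letting $\epsilon\downarrow0$ shows that $k\ge(1-\xi)^{-\xi}$. ∎
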